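\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ap}{\operatorname{Ap}}
\newcommand{\aug}{\operatorname{aug}}

\title{Universal Inverses of Injective ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Injective ReLU networks from $\R^n$ to $\R^m$ approximate every continuous map once $m\ge 2n+1$, but the inverse of the approximating network changes with the target. We ask whether the inverse can be fixed before the target is known, and we prove that it can if and only if $m\ge 3n$. First, for $m\ge 3n$ we construct one ReLU network, of optimal size $\Theta(\log(1/\varepsilon))$, which exactly inverts an $\varepsilon$-approximation of every continuous map $[0,1]^n\to[0,1]^m$. We then use a homological Borsuk--Ulam argument to show that for $m<3n$ no ReLU network and no smooth map can do this. Even when both networks are tailored to an $L$-Lipschitz target, the inverse may need a number of affine pieces that grows like a power of $L$. Finally, for $2n+1\le m<3n$ we show that polynomially many pieces suffice, and that a merely continuous universal inverse exists. Thus continuous inverses and finite networks have different thresholds.
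\end{abstract}

\section{Introduction}

A generative network $G:\R^n\to\R^m$ is often used together with a second network $E:\R^m\to\R^n$, the encoder or inference network, whose job is to recover the latent code: $E(G(x))=x$. This is possible only if $G$ is injective. Puthawala, Kothari, Lassas, Dokmani\'c and de Hoop \cite{PKLDH} proved that injectivity costs no expressivity when $m\ge 2n+1$. Every continuous map can then be approximated, uniformly on compact sets, by globally injective ReLU networks. On a cube, each such network has a left inverse that is again a ReLU network. That inverse is built for one generator, and it may be as complicated as the generator itself.

Does the inverse have to depend on the data at all? That is, can we fix $E$ in advance and still approximate every continuous map by generators that $E$ inverts exactly? If there were $n$ spare output coordinates, we could copy $x$ into them. The question is what happens when all $m$ coordinates have to fit the target.

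\subsection{Our Results}

We determine the dimensions in which a fixed inverse exists. Table \ref{tab} summarizes the answer.

\paragraph{Constructions.} For $m\ge 3n$ we give an explicit ReLU encoder that serves all continuous targets at accuracy $\varepsilon$ (Theorem \ref{thm:explicit}). Its size and its Lipschitz constant both have the optimal order in $\varepsilon$. For $m\ge 2n+1$ we construct ReLU encoders of polynomial size that serve all targets with a given Lipschitz constant, and a continuous encoder that serves all targets (Theorem \ref{thm:between}).

\paragraph{Obstructions.} Our main result is that $3n$ cannot be lowered (Theorem \ref{thm:lower}). For $m<3n$ the size of a ReLU encoder cannot be bounded independently of the target. This remains true if the generator is an arbitrary continuous map and the encoder is chosen after the target. It is also stable under small inversion errors. No fixed encoder built from smooth or other standard activations works either. The first case in which the thresholds $2n+1$ and $3n$ differ is that of surfaces in $\R^5$.

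\begin{table}[ht]
\centering
\caption{Exact inversion of generators $[0,1]^n\to\R^m$ at a fixed accuracy $\varepsilon\le 1/20$.}
\label{tab}
\begin{tabular}{@{}lccc@{}}
\toprule
 & $m\le 2n$ & $2n+1\le m<3n$ & $m\ge 3n$\\
\midrule
One continuous encoder for all targets & no & yes & yes\\
One ReLU encoder for all targets & no & no & yes\\
Affine pieces needed for $L$-Lipschitz targets, $L\to\infty$ & impossible & $L^{\Theta(1)}$ & $O(1)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Why a Fixed Inverse?}

With a fixed encoder, the equation $E\circ G=\mathrm{id}$ is a pointwise constraint on the generator. It certifies injectivity on the whole latent cube, and the Lipschitz constant of $E$ is a stability estimate shared by all generators that satisfy it. The latent code of a sample can be read without knowing which generator produced it. Conversely, when no encoder of bounded size exists, the complexity of the data is forced into the inference network, however the generator is trained.

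\subsection{Related Work}

The closest work is \cite[Theorem 5]{PKLDH}, a version for networks of the classical embedding theorem in dimension $2n+1$ \cite{HW}. Universality of injective models has since been studied for flows \cite{PLDH} and neural operators \cite{FPLH}, and bi-Lipschitz autoencoders are studied in \cite{Zhan}. Generators and inference networks are trained jointly in \cite{DKD,Dum}. In these works the inverse depends on the fitted model. In watermarking, generators are tuned so that a fixed extractor reads a finite message from their output \cite{Fer}. Our message is the latent code, which varies continuously with the output. To our knowledge the dimension needed for this has not been considered.

Our explicit encoder combines four familiar devices: the staggered grids in Kolmogorov's superposition theorem \cite{Kol}, hiding a message in the offset from a lattice \cite{CW}, Reed--Solomon codes \cite{RS}, and sawtooth networks \cite{Tel}.

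The geometric model for the lower bound is the fact that $Y^n\times[0,1]^k$, where $Y$ is a tripod, does not embed in $\R^{2n+k-1}$. This follows from work of van Kampen \cite{vK}; see Skopenkov \cite{Sko}. It does not apply directly, because our latent space is a cube and contains no such product. We follow Wagner \cite{Wag} and Goaoc, Pat\'ak, Pat\'akov\'a, Tancer and Wagner \cite{GPPTW} in replacing embeddings by mod $2$ chain maps, and in using finiteness to construct them. They use Ramsey's theorem. The new step here (Lemma \ref{lem:replace}) extracts an algebraic tripod of \emph{logarithmic} size from a long path. Its small size lets us repeat the step in all $n$ directions and gives polynomial bounds.

\subsection{Notation}

We write $Q=[0,1]^n$ and $\Omega=[-1,2]^m$. All distances and Lipschitz constants refer to the maximum norm $|\cdot|$. A \emph{target} is a continuous map $f:Q\to[0,1]^m$. The letters $c$ and $C$ denote positive constants that depend only on $n$ and $m$.

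ReLU networks compute exactly the continuous piecewise affine maps with finitely many pieces \cite{ABMM}. For such a map $E$, let $J(E)$ be the least number of affine maps such that at every point $E$ agrees with one of them. A network with $s$ neurons has $J(E)\le 2^s$.

We call a map \emph{tame} if it is $C^\infty$, or if it is continuous and definable in an o-minimal expansion of the real field \cite{vdD}. The second class contains all finite networks built from ReLU, sigmoid, $\tanh$ and softmax units \cite{Wil}.

\section{Universal Encoders}
\label{sec:upper}

\subsection{The Threshold}

\begin{definition}[Autoencoder, Universal Encoder]
A pair of continuous maps $G:Q\to\R^m$ and $E:\R^m\to\R^n$ is an \emph{$(\varepsilon,\delta)$-autoencoder} for a target $f$ if
\[
|G(x)-f(x)|\le\varepsilon\quad\text{and}\quad |E(G(x))-x|\le\delta\qquad\text{for all }x\in Q.
\]
The map $E$ is \emph{$\varepsilon$-universal} if for every target $f$ there is a globally injective ReLU network $G:\R^n\to\R^m$ such that $(G|_Q,E)$ is an $(\varepsilon,0)$-autoencoder for $f$.
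\end{definition}

\begin{theorem}[Threshold for a Fixed Inverse]\label{thm:main}
Let $0<\varepsilon\le 1/20$. The following are equivalent.
\begin{enumerate}
\item[(a)] $m\ge 3n$.
\item[(b)] Some ReLU network is $\varepsilon$-universal.
\item[(c)] There is an $s$ such that every target has an $(\varepsilon,0)$-autoencoder whose encoder is a ReLU network with at most $s$ neurons.
\item[(d)] There is a tame map $E$ such that every target has an $(\varepsilon,0)$-autoencoder with encoder $E$.
\end{enumerate}
\end{theorem}

Clearly (b) implies (c) and (d). Theorem \ref{thm:explicit} shows that (a) implies (b). Both (c) and (d) fail for $2n\le m<3n$ by Theorem \ref{thm:lower}, and for $m\le 2n$ by Theorem \ref{thm:between}(iii). These three theorems are proved in the appendices.

\subsection{An Explicit Encoder}

Let $m\ge 3n$ and $0<\varepsilon\le1$. Let $\alpha=2^{-k}$ be the power of two in $(\varepsilon/4,\varepsilon/2]$, and define $A\in\R^{3n\times n}$ by
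\[
A_{ij}=\frac1{2n}\Big(\frac{i}{3n}\Big)^{j-1}.
\]
Then $Ax\in[0,\frac12]^{3n}$ for $x\in Q$, and every set $I$ of $n$ rows forms an invertible matrix $A_I$. Let $\phi(u)=\dist(u,\Z)$ for $u\in[0,2^{k+1}]$ and $\phi(u)=0$ otherwise. For $z\in\R^m$ put
\begin{equation}\label{eq:E}
y_i=\phi(z_i/\alpha)\quad(1\le i\le 3n),\qquad
E_j(z)=\max_{\substack{S\subset\{1,\dots,3n\}\\ |S|=2n}}\ \min_{\substack{I\subset S\\ |I|=n}}\ \big(A_I^{-1}y_I\big)_j .
\end{equation}
For $n=1$ this is the median of three sawtooth functions.

\begin{theorem}[Explicit Universal Encoder]\label{thm:explicit}
The map \eqref{eq:E} is $\varepsilon$-universal. It is $(C/\varepsilon)$-Lipschitz and is computed by a ReLU network with at most $C\log(2/\varepsilon)$ neurons. For an $L$-Lipschitz target the generator can be chosen so that
\[
c\,\varepsilon\,|x-x'|\le |G(x)-G(x')|\le C(L+\varepsilon)\,|x-x'|\qquad\text{for all }x,x'\in Q.
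\]
Conversely, every $\varepsilon$-universal ReLU network has Lipschitz constant at least $1/(2\varepsilon)$ and at least $\log_2\frac1{6m\varepsilon}$ neurons.
\end{theorem}

The generator rounds the target to the lattice $\alpha\Z^m$ and adds the codeword $\alpha Ax$. A continuous map cannot jump between lattice points, so some coordinates are in transit and carry wrong symbols. We arrange that at most $n$ coordinates are in transit at any $x$. A code of dimension $n$ and length $3n$ corrects these $n$ errors.

\section{The Obstruction Below Dimension $3n$}
\label{sec:lower}

One might expect a better encoder to save coordinates, for instance by detecting which of them are in transit. The next theorem rules out every such improvement.

\begin{theorem}[Lower Bound on the Encoder]\label{thm:lower}
Let $2n\le m<3n$.
\begin{enumerate}
\item[(i)] For all $L\ge1$ and $\delta\in[0,1]$ there is an $L$-Lipschitz target such that every $(\frac1{20},\delta)$-autoencoder for it with a ReLU encoder $E$ satisfies
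\[
J(E)\ge c\,\min(L,1/\delta)^{c}.
\]
\item[(ii)] For every tame $E$ there are a $\delta>0$ and a target that has no $(\frac1{20},\delta)$-autoencoder with encoder $E$.
\end{enumerate}
\end{theorem}

\subsection{Fiber Models}

We use only one property of the encoder: over some small cube, its fibers look like parallel copies of one finite complex. Fix $\eta=1/200$. The \emph{carrier} of a point in a simplicial complex is the smallest closed simplex containing it.

\begin{definition}[Fiber Model]\label{def:fiber}
A \emph{fiber model} for $E$ consists of a cube $B=x_0+[-\rho,\rho]^n\subset Q$ with $\rho>0$, a finite (possibly empty) simplicial complex $M$, and continuous maps
\[
\kappa:\Omega\cap E^{-1}(B)\to M,\qquad h:M\times B\to\R^m,
\]
such that $E(h(p,y))=y$ for all $(p,y)$, and $|h(p,y)-z|\le\eta$ whenever $y\in B$ and $p$ lies in the carrier of $\kappa(z)$. Its \emph{radius} is $\rho$, and its \emph{size} is the number of simplices of $M$.
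\end{definition}

\begin{lemma}[Existence of Fiber Models]\label{lem:fiber}
Every tame $E$ has a fiber model. A ReLU network $E$ has one whose size and reciprocal radius are at most $C\,J(E)^C$.
\end{lemma}

\subsection{The Hard Targets}

Let $\Theta\subset[0,1]^2$ be the plane graph with vertices
\[
\mathsf a=(0,0),\quad \mathsf c=(1,0),\quad \mathsf o=(\tfrac12,\tfrac13),\quad \mathsf b_0=(\tfrac12,\tfrac23),\quad \mathsf b_1=(\tfrac12,1)
\]
and seven straight edges: $\mathsf{ac}$, and the edges from each of $\mathsf o,\mathsf b_0,\mathsf b_1$ to $\mathsf a$ and to $\mathsf c$. Disjoint subgraphs of $\Theta$ are at distance at least $1/9$.

The \emph{block} of a word $w\in\{0,1\}^\ell$ is the path with vertices $0,1,\dots,3\ell+1$, mapped simplicially to $\Theta$ by the labels
\[
\mathsf o,\quad \mathsf a,\mathsf b_{w_1},\mathsf c,\quad \mathsf a,\mathsf b_{w_2},\mathsf c,\quad\dots,\quad \mathsf a,\mathsf b_{w_\ell},\mathsf c,\quad \mathsf o .
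\]
A \emph{track} is a path $P$, with label map $\lambda:P\to\Theta$, obtained by concatenating blocks of pairwise distinct words of the same length $\ell$.

Given an integer $\mu\ge1$, let $r$ be the least positive integer for which $R=2^r$ and $\ell=2^{n-1}r$ satisfy
\begin{equation}\label{eq:R}
R\ge 3+\mu\,(300\ell)^{n-1}.
\end{equation}
Then $R\le C\mu^2$. For $i=1,\dots,n$ let $P_i$ be a track with $N_i=R^{2^{n-i}}\le 2^\ell$ blocks. Let $\lambda_i:\R\to\Theta$ be the $1$-periodic map that runs through $P_i$ on $[0,1]$, spending equal time on each edge. For $\theta>0$ define
\[
f_{\mu,\theta}(x)=\big(\lambda_1(x_1/\theta),\dots,\lambda_n(x_n/\theta),0,\dots,0\big)\in[0,1]^m .
\]
Its Lipschitz constant is at most $(3\ell+1)N_1/\theta\le C\mu^C/\theta$.

\begin{proposition}[Obstruction]\label{prop:obs}
Let $m\ge 2n$, and suppose that $E$ has a fiber model of size at most $\mu$ and radius at least $2\theta$. If $(G,E)$ is a $(\frac1{20},\theta)$-autoencoder for $f_{\mu,\theta}$, then $m\ge 3n$.
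\end{proposition}

We describe the idea; the proof is in Appendix \ref{app:lower}. If the fiber contained a product $Y^n$ of tripods, its parallel copies would form $Y^n\times B$ inside $\R^m$, and this needs $m\ge 3n$. The generator gives us only a map from the unbranched box $P_1\times\dots\times P_n$ to $M$. However, $P_1$ is so long that the slices of this map, viewed as mod $2$ chain maps, are linearly dependent. The dependencies join three blocks of $P_1$ to a common point by chains that use none of these three blocks. Two points moving along blocks with different words can overtake each other while keeping different labels. Together these facts let two points exchange places without meeting, as they can on a tripod.

The exchange is long, but as a tensor it has rank $O(\ell)$. We may therefore replace $P_1$ by a chain complex of total dimension $O(\ell)$. Now $P_2$ is long compared with all the other factors, and we repeat.

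\section{Between Dimensions $2n+1$ and $3n$}
\label{sec:between}

The next theorem shows that the polynomial form of Theorem \ref{thm:lower}(i) is correct, and that tameness cannot be dropped from Theorem \ref{thm:lower}(ii).

\begin{theorem}[Encoders in Dimension $2n+1$]\label{thm:between}
Let $0<\varepsilon\le 1/20$.
\begin{enumerate}
\item[(i)] If $m\ge 2n+1$, then for all $L\ge1$ and $\delta\in[0,1]$ there is one ReLU network $E$, with
\[
J(E)\le C\big(\min(L,1/\delta)/\varepsilon\big)^C,
\]
such that every $L$-Lipschitz target has an $(\varepsilon,\delta)$-autoencoder with encoder $E$ and a ReLU generator.
\item[(ii)] If $m\ge 2n+1$, then there is a continuous $\varepsilon$-universal map.
\item[(iii)] If $m\le 2n$, then some target is not within $\varepsilon$ of any continuous injective map.
\end{enumerate}
\end{theorem}

Part (iii) is classical and is included for completeness.

\section{Conclusion}

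Injective networks are universal from output dimension $2n+1$. Their inverses can be kept fixed, or even of bounded size, only from dimension $3n$. Between the two thresholds, the worst-case number of affine pieces of the inverse grows polynomially with the Lipschitz constant of the target.

Several quantitative questions remain. The exponents in Theorems \ref{thm:lower}(i) and \ref{thm:between}(i) do not match. The size of \eqref{eq:E} is optimal in $\varepsilon$, but our implementation of its last stage is exponential in $n$. We have also not located the regularity, between continuous and smooth, at which the threshold leaves $2n+1$.

\appendix

\section{Proofs from Section \ref{sec:upper}}

We first check that it is enough to construct generators on $Q$.

\begin{lemma}[Global Injectivity]\label{lem:global}
If $m\ge 2n+1$, every injective continuous piecewise affine map $G:Q\to\R^m$ extends to a globally injective ReLU network.
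\end{lemma}

\begin{proof}
Let $p:\R^n\to Q$ clip each coordinate to $[0,1]$. For $W\in\R^{m\times n}$ set $G_W(x)=G(p(x))+W(x-p(x))$. Suppose that $G_W(x)=G_W(x')$. If $x-p(x)=x'-p(x')$, then $p(x)=p(x')$ by injectivity of $G$, so $x=x'$. For any other pair $(x,x')$, the equation confines $W$ to an affine subspace of codimension $m$. Hence the matrices $W$ for which $G_W$ is not injective form a semialgebraic set of dimension at most $2n+mn-m<mn$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
\emph{The encoder.} Let $T(u)=2\relu(u)-4\relu(u-\frac12)+2\relu(u-1)$ be the hat function. Then $\phi(u)=\frac12T^{\circ(k+2)}(2^{-k-1}u)$. The remaining part of \eqref{eq:E} is a piecewise linear map that depends only on $n$. Since $\phi$ is $1$-Lipschitz, the bounds on the size and the Lipschitz constant of $E$ follow.

Suppose that $y$ agrees with $Ax$ on a set $S_0$ of $2n$ coordinates. For $S=S_0$ every term in the minimum equals $x_j$. Any other $S$ shares at least $n$ elements with $S_0$, so its minimum is at most $x_j$. Thus $E(z)=x$.

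\emph{The generator.} Choose an integer $K\ge1$ such that $|f(x)-f(x')|\le\varepsilon/2$ whenever $|x-x'|\le1/K$. At each integer point $w\in[0,K]^n$, let $F(w)\in[0,1]^m$ be $f(w/K)$ with each coordinate rounded to a nearest multiple of $\alpha$. Extend $F$ affinely over the standard triangulation of the unit cubes. For $1\le i\le 3n$ define the staircase $\psi_i:[0,K]\to[0,K]$ by
\[
\psi_i(q+u)=q+\min\big(1,\max(0,3nu-i+1)\big),\qquad q\in\{0,\dots,K-1\},\ u\in[0,1].
\]
It maps each interval $[q,q+1]$ to itself, and its value is an integer unless $\frac{i-1}{3n}<u<\frac i{3n}$. Put
\[
G_i(x)=F_i\big(\psi_i(Kx_1),\dots,\psi_i(Kx_n)\big)+\alpha(Ax)_i\quad(i\le 3n),\qquad G_i(x)=F_i(Kx)\quad(i>3n).
\]
The argument of $F_i$ lies in a unit lattice cube containing $Kx$. Hence $|G(x)-f(x)|\le\varepsilon/2+\alpha/2+\alpha/2\le\varepsilon$.

For each $j$, the number $\psi_i(Kx_j)$ is an integer for all but at most one $i$. So for at least $2n$ indices $i\le 3n$, the argument of $F_i$ is an integer point. For these indices $G_i(x)/\alpha$ lies in $\Z+(Ax)_i$ and in $[0,2^{k+1}]$, so that $\phi(G_i(x)/\alpha)=(Ax)_i$. Therefore $E(G(x))=x$, and Lemma \ref{lem:global} extends $G$ to $\R^n$.

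The lower Lipschitz bound for $G$ follows from the Lipschitz bound for $E$. If $f$ is $L$-Lipschitz, we may take $K\le 1+2L/\varepsilon$. The map $F$ is $n\varepsilon$-Lipschitz and each $\psi_i$ is $3n$-Lipschitz, which gives the upper bound.

\emph{Optimality.} Let $E$ be any $\varepsilon$-universal ReLU network, and take a constant target $z_0\in[0,1]^m$. The cube $z_0+[-\varepsilon,\varepsilon]^m$ contains a segment along which $E_1$ goes from $0$ to $1$. So $E$ has Lipschitz constant at least $1/(2\varepsilon)$. Moreover, at some point of this segment, one of the affine pieces $a$ of $E_1$ with Lipschitz constant at least $1/(2\varepsilon)$ takes a value in $[0,1]$. Hence $z_0$ is within $3\varepsilon$ of the hyperplane $\{a=0\}$. Each such slab covers a volume at most $6m\varepsilon$ of $[0,1]^m$. Thus $J(E)\ge1/(6m\varepsilon)$.
\end{proof}

\section{Proofs from Section \ref{sec:lower}}
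\label{app:lower}

\subsection{Proof of Lemma \ref{lem:fiber}}

\emph{ReLU networks.} Cut $\Omega$ by a grid of mesh $\eta$, and by all hyperplanes on which corresponding components of two affine pieces of $E$ agree. This gives a polytopal complex with $\nu\le C\,J(E)^{2m}$ closed cells. Each cell has diameter at most $\eta$, and $E$ is affine on it.

Call a cell \emph{thin} if its image has dimension less than $n$. The points of $Q$ within distance $\rho$ of a given hyperplane have volume at most $2n\rho$. So for $\rho=2^{-n}/(4n\nu)$ we can choose $x_0\in[\frac14,\frac34]^n$ such that $B$ misses the images of all thin cells.

Let $\mathcal P$ be the set of cells whose images meet $B$. For $\sigma\in\mathcal P$, the boundary of the polytope $E(\sigma)$ is covered by images of thin faces of $\sigma$. Hence $B\subset E(\sigma)$. Lifting the vertices of a triangulation of $B$ and interpolating, we get a continuous map $s_\sigma:B\to\sigma$ with $E\circ s_\sigma=\mathrm{id}$.

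Let $M$ be the full subcomplex of the barycentric subdivision spanned by the barycenters $\hat\sigma$ with $\sigma\in\mathcal P$. It has at most $(\nu+1)^{m+1}$ simplices. Define
\[
h\Big(\sum t_\sigma\hat\sigma,\ y\Big)=\sum t_\sigma s_\sigma(y).
\]
The cells occurring in one simplex of $M$ are nested, and $E$ is affine on the largest of them. Thus $E(h(p,y))=y$.

If $z\in\Omega\cap E^{-1}(B)$, the smallest cell $\sigma(z)$ containing $z$ belongs to $\mathcal P$. The barycentric coordinates of $z$ in the subdivision are supported on faces of $\sigma(z)$, and the coordinate at $\sigma(z)$ is positive. Define $\kappa(z)$ by deleting the coordinates outside $\mathcal P$ and renormalizing. This map is continuous. If $p$ is in the carrier of $\kappa(z)$, then $h(p,y)\in\sigma(z)$, so $|h(p,y)-z|\le\eta$.

\emph{Definable maps.} Hardt's theorem states that a continuous definable map is a product over each set of some finite definable partition of its codomain \cite[Chapter 9]{vdD}. Apply it to $E|_\Omega$. One of the sets contains a cube $B\subset Q$, so there is a homeomorphism $h:M\times B\to\Omega\cap E^{-1}(B)$ with $E(h(p,y))=y$. The fiber $M$ is compact and definable, and so has a finite triangulation \cite[Chapter 8]{vdD}. Shrink $B$ and subdivide $M$ until every $h(\sigma\times B)$ has diameter at most $\eta$. Let $\kappa$ be the first component of $h^{-1}$.

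\emph{Smooth maps.} By Sard's theorem, $E$ has a regular value $x_0$ in the interior of $Q$. Put $X=\Omega\cap E^{-1}(x_0)$. By the implicit function theorem, near $X\times\{x_0\}$ the equation $E(z+dE(z)^Tw)=y$ has a unique small solution $w(z,y)$. It is continuous and vanishes on $X\times\{x_0\}$. Set $h(z,y)=z+dE(z)^Tw(z,y)$. Choose a compact polyhedral neighborhood $M$ of $X$ and a cube $B$ about $x_0$ such that $|h(z,y)-z|\le\eta/2$ on $M\times B$. Shrink $B$ until $\Omega\cap E^{-1}(B)\subset M$, triangulate $M$ with mesh at most $\eta/2$, and let $\kappa$ be the inclusion. \qed

\subsection{Overtaking}

A closed cell $\sigma\times\sigma'$ in a product of two labelled paths is \emph{apart} if $\lambda(\sigma)\cap\lambda(\sigma')=\emptyset$. An edge path is apart if all its cells are.

\begin{lemma}[Overtaking]\label{lem:overtake}
Let $X$ and $X'$ be the blocks of two different words of length $\ell$. In the grid $X\times X'$, the vertex $(0,1)$ is joined to $(1,0)$ and to $(3\ell+1,1)$ by edge paths that are apart.
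\end{lemma}

\begin{proof}
Vertices of $X$ and $X'$ whose indices differ by $1$ or $2$ have different labels. So the path $(p,p+1),(p,p+2),(p+1,p+2)$ is apart, and all vertices $(p,p+1)$ are joined to one another. The same holds for all vertices $(p+1,p)$. If the words differ in their $k$th letter and $s=3k-1$, then the path $(s-1,s),(s,s),(s+1,s)$ is apart and connects these two families. Thus $(0,1)$ is joined to $(1,0)$ and to $(3\ell+1,3\ell)$. Finally, the path $\{3\ell+1\}\times[1,3\ell]$ is apart, because only the ends of a block have the label $\mathsf o$.
\end{proof}

\subsection{Replacing a Track by a Fork}

All chain complexes are nonnegatively graded and finite-dimensional over $\mathbb F_2$, and $\dim$ is the total dimension as a vector space. They carry an augmentation $\aug$, a nonzero linear functional on $0$-chains that vanishes on boundaries. Chain maps are required to preserve it. We write $\Ch(X)$ for the cellular chain complex of $X$, and $\tau$ for the map that exchanges the factors of $V\otimes V$.

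A \emph{labelled complex} is a chain complex $V$ together with a subcomplex $V(\Gamma)$, possibly zero, for each subgraph $\Gamma\subset\Theta$. For a track $P$ we label $\Ch(P)$ by the subcomplexes $\Ch(\lambda^{-1}\Gamma)$. Put
\[
\Ap(V)=\sum_{\Gamma\cap\Gamma'=\emptyset}V(\Gamma)\otimes V(\Gamma')\ \subset\ V\otimes V .
\]

\begin{definition}[Fork]
A labelled complex $V$ is a \emph{fork} if there are $v,\gamma\in\Ap(V)$ and $\beta\in V\otimes V$, of degrees $0$, $1$ and $2$, such that
\begin{equation}\label{eq:fork}
\aug v=1,\qquad \partial\gamma=v+\tau v,\qquad \partial\beta=\gamma+\tau\gamma,\qquad \tau\beta=\beta .
\end{equation}
\end{definition}

Let $M$ be a simplicial complex with at most $\mu$ simplices. Suppose that a subcomplex $M_i(\Gamma)$ is given for each $i\le n$ and each subgraph $\Gamma\subset\Theta$. A \emph{lift} of labelled complexes $(V_1,\dots,V_n)$ is a chain map $\Phi:V_1\otimes\dots\otimes V_n\to\Ch(M)$ such that
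\[
\Phi\big(V_1\otimes\dots\otimes V_i(\Gamma)\otimes\dots\otimes V_n\big)\subset\Ch(M_i(\Gamma))\qquad\text{for all }i\text{ and }\Gamma.
\]

\begin{lemma}[Replacement]\label{lem:replace}
Suppose that $(V_1,\dots,V_n)$ has a lift and that $V_i=\Ch(P)$, where $P$ is a track with word length $\ell$ and with
\[
N\ge 3+\mu\prod_{j\ne i}\dim V_j
\]
blocks. Then $V_i$ can be replaced by a fork of dimension at most $300\ell$ so that the new tuple has a lift.
\end{lemma}

\begin{proof}
\emph{Step 1: a quotient with few $0$-chains.} Write the lift as $\Phi:\Ch(P)\otimes U\to\Ch(M)$, where $U=\bigotimes_{j\ne i}V_j$. Let
\[
Z=\{z\in\Ch_0(P):\ \Phi(z\otimes u)=0\text{ for all }u\in U\}.
\]
This space has codimension at most $\mu\dim U\le N-3$ in $\Ch_0(P)$. Taking $u$ with $\aug u=1$ shows that $\aug$ vanishes on $Z$. Since $Z$ lies in degree $0$, it is a subcomplex. Let $W=\Ch(P)/Z$, and let $W(\Gamma)$ be the image of $\Ch(\lambda^{-1}\Gamma)$. Then $\Phi$ descends to a lift with $W$ in place of $\Ch(P)$, and $\dim W_0\le N-3$. We use the same names for chains of $P$ and their images in $W$, and we identify a block with the sum of its edges.

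\emph{Step 2: a tripod.} Among the $N$ block boundaries in $W_0$, choose a basis of their span. Let $X_1,X_2,X_3$ be three blocks not used in this basis. Let $o_k$ and $a_k$ be the vertices $0$ and $1$ of $X_k$, let $e_k$ be the edge between them, and let $o$ be the first vertex of $P$. The chain $o+o_k$ is a sum of block boundaries. So there is a sum $t_k$ of blocks \emph{other than} $X_1,X_2,X_3$ such that $\partial t_k=o+o_k$ in $W$.

Let $Y$ be an abstract tripod with center $o$, whose $k$th leg has vertices $o,o_k,a_k$ and edges $t_k,e_k$. The names define a chain map $\Ch(Y)\to W$. In $\Ch(Y)\otimes\Ch(Y)$ put $v=o_1\otimes a_2$, $g_{jk}=o_j\otimes e_k+e_j\otimes o_k$, and
\[
\gamma_0=g_{12}+a_1\otimes(t_2+t_3)+g_{13}+(t_1+t_2)\otimes a_3+g_{23}+a_2\otimes(t_3+t_1).
\]
This is a path through
\[
(o_1,a_2),\ (a_1,o_2),\ (a_1,o_3),\ (o_1,a_3),\ (o_2,a_3),\ (a_2,o_3),\ (a_2,o_1),
\]
so $\partial\gamma_0=v+\tau v$. The complex $Y\times Y$ is contractible and two-dimensional. Hence the cycle $\gamma_0+\tau\gamma_0$ bounds a unique $2$-chain $\beta_0$, and by uniqueness $\tau\beta_0=\beta_0$. From now on $v,\gamma_0,\beta_0$ denote the images of these chains in $W\otimes W$.

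\emph{Step 3: moving the path apart.} Let $H\subset W$ be the subcomplex spanned by $o,t_1,t_2,t_3$ and the cells of $X_1,X_2,X_3$. It has at most $d=18\ell+13$ listed generators, and $\beta_0\in H\otimes H$.

Expand each $t_k$ into blocks. Then $\gamma_0$ is a sum of chains $g_{jk}$ with $j\ne k$, chains $X\otimes a_k$ with $X$ a block other than $X_k$, and images of the latter under $\tau$. The chain $g_{jk}$ is a path from $(0,1)$ to $(1,0)$ in the rectangle $X_j\times X_k$. The chain $X\otimes a_k$ is a path from $(0,1)$ to $(3\ell+1,1)$ in the rectangle $X\times X_k$. By Lemma \ref{lem:overtake}, each has the same endpoints as a path in the same rectangle that is apart. The two paths differ by the boundary of a $2$-chain in that rectangle.

Summing these $2$-chains gives $\beta_1\in W\otimes H+H\otimes W$ such that $\gamma=\gamma_0+\partial\beta_1$ is a sum of cells that are apart, each with a factor in $X_1\cup X_2\cup X_3$. With $\beta=\beta_0+\beta_1+\tau\beta_1$, the identities \eqref{eq:fork} hold in $W\otimes W$.

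\emph{Step 4: compression.} Collecting terms, we write
\[
\gamma=\sum_\sigma\big(\xi_\sigma\otimes\sigma+\sigma\otimes\xi'_\sigma\big),\qquad
\beta=\sum_u\big(\zeta_u\otimes u+u\otimes\zeta'_u\big).
\]
Here $\sigma$ runs over the cells of $X_1\cup X_2\cup X_3$, $u$ runs over the listed generators of $H$, and all coefficients are homogeneous elements of $W$. By Step 3 we can take $\xi_\sigma,\xi'_\sigma\in W(\Gamma_\sigma)$, where $\Gamma_\sigma$ is the largest subgraph of $\Theta$ disjoint from $\lambda(\sigma)$.

Let $V\subset W$ be spanned by $H$, by these at most $4d$ coefficients, and by their boundaries. This is a subcomplex with $\dim V\le 9d\le 300\ell$. Label it by $V(\Gamma)=V\cap W(\Gamma)$. Then $\beta\in V\otimes V$ and $\gamma\in\Ap(V)$. Also $v\in\Ap(V)$, because $o_1$ and $a_2$ have the labels $\mathsf o$ and $\mathsf a$. So $V$ is a fork, and the lift from Step 1 restricts to it.
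\end{proof}

\subsection{Proof of Proposition \ref{prop:obs}}

\emph{Step 1: a lift of the tracks.} Let $\pi_i:\R^m\to\R^2$ be the projection onto coordinates $2i-1$ and $2i$. Let $M_i(\Gamma)$ consist of the closed simplices $\sigma$ of $M$ for which every point of $\pi_ih(\sigma\times B)$ is within $\frac1{20}+\eta$ of $\Gamma$. Since $2(\frac1{20}+\eta)<\frac19$,
\begin{equation}\label{eq:sep}
h\big(M_i(\Gamma)\times B\big)\cap h\big(M_i(\Gamma')\times B\big)=\emptyset\qquad\text{if }\Gamma\cap\Gamma'=\emptyset .
\end{equation}

The cube $x_0+[-\theta,\theta]^n$ contains a cube of the lattice $\theta\Z^n$. Identify that cube with $P_1\times\dots\times P_n$, so that $\pi_i f_{\mu,\theta}$ is the label map of the $i$th factor. On it we have $G(x)\in\Omega$ and $|E(G(x))-x_0|\le2\theta$. Hence $\kappa\circ G$ is defined there.

By the simplicial approximation theorem, on some triangulation refining the product cells there is a simplicial map $g$ to $M$ with $g(x)$ in the carrier of $\kappa(G(x))$ for every $x$. For $p$ in this carrier and $y\in B$,
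\[
|h(p,y)-f_{\mu,\theta}(x)|\le|h(p,y)-G(x)|+|G(x)-f_{\mu,\theta}(x)|\le\eta+\tfrac1{20}.
\]
So $g(x)\in M_i(\Gamma)$ whenever the $i$th label of $x$ lies in $\Gamma$. Subdivision followed by the chain map of $g$ is therefore a lift of $(\Ch(P_1),\dots,\Ch(P_n))$.

\emph{Step 2: a lift of forks.} Apply Lemma \ref{lem:replace} for $i=1,\dots,n$ in turn. At stage $i$ the earlier factors have dimension at most $300\ell$, and the later ones have $\dim\Ch(P_j)\le 9\ell N_j$. Since $\prod_{j>i}N_j=N_i/R\ge1$, inequality \eqref{eq:R} gives
\[
3+\mu\prod_{j\ne i}\dim V_j\le\big(3+\mu(300\ell)^{n-1}\big)\frac{N_i}R\le N_i ,
\]
as the lemma requires. We obtain forks $V_1,\dots,V_n$ with a lift $\Phi$.

\emph{Step 3: an equivariant chain map.} Let $\Delta$ be a disc with two antipodal vertices, two edges and one face, equipped with the antipodal involution. The identities \eqref{eq:fork} define an equivariant chain map $\Ch(\Delta)\to V_i\otimes V_i$ that sends $\Ch(\partial\Delta)$ into $\Ap(V_i)$. Take the tensor product of these maps, reorder the factors, and apply $\Phi\otimes\Phi$. The result is an equivariant chain map
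\[
\Ch(\Delta^n)\to\Ch(M)\otimes\Ch(M)=\Ch(M\times M).
\]
Every cell of $\partial(\Delta^n)$ has a factor in $\partial\Delta$. Its image is therefore supported in the subcomplex
\[
\mathcal F=\bigcup_{i=1}^n\ \bigcup_{\Gamma\cap\Gamma'=\emptyset}M_i(\Gamma)\times M_i(\Gamma').
\]
Regard the faces of $B$ as cells, and give $B$ the involution $y\mapsto\bar y=2x_0-y$. Tensoring with the identity of $\Ch(B)$ and restricting to the boundary gives an equivariant chain map
\begin{equation}\label{eq:sphere}
\Ch\big(\partial(\Delta^n\times B)\big)\to\Ch(\Sigma),\qquad \Sigma=(\mathcal F\times B)\cup(M\times M\times\partial B).
\end{equation}
Here $\partial(\Delta^n\times B)$ is a sphere of dimension $3n-1$, and the involution on $\Sigma$ is $(p,p',y)\mapsto(p',p,\bar y)$.

\emph{Step 4: Borsuk--Ulam.} Define $\Psi:\Sigma\to\R^m$ by
\[
\Psi(p,p',y)=h(p,y)-h(p',\bar y).
\]
This map changes sign under the involution. It has no zero on $\mathcal F\times B$, by \eqref{eq:sep}. It has no zero with $y\in\partial B$, because $E$ takes the different values $y$ and $\bar y$ at $h(p,y)$ and $h(p',\bar y)$. In particular the involution has no fixed point in $\Sigma$. The cells are convex polytopes, so it maps no cell to itself.

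Give $\mathbb S^{m-1}$ the cell structure with two antipodal cells in each dimension. By equivariant cellular approximation, $\Psi/\|\Psi\|_2$ yields an equivariant chain map $\Ch(\Sigma)\to\Ch(\mathbb S^{m-1})$. Let $\chi$ be its composition with \eqref{eq:sphere}.

We finish with the standard chain argument \cite{Wal}, writing $\tau$ for the involutions. The reduced homology of the $(3n-1)$-sphere vanishes below its top degree. So it has chains $u_0,\dots,u_{3n-1}$ such that $u_0$ is a vertex and $\partial u_j=u_{j-1}+\tau u_{j-1}$. The chain $\chi(u_0)$ has augmentation $1$, so it is a single cell. If $\chi(u_{j-1})$ is a single cell, then $\partial\chi(u_j)\ne0$. The sum of two antipodal $j$-cells is a cycle, so $\chi(u_j)$ is again a single cell. Thus $\mathbb S^{m-1}$ has a cell of dimension $3n-1$, and $m\ge3n$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

For (ii), take a fiber model of $E$ with size at most $\mu$ and radius $\rho$, and put $\delta=\theta=\rho/2$. By Proposition \ref{prop:obs}, the target $f_{\mu,\theta}$ has the required property.

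For (i), let $J\ge1$ be an integer. By Lemma \ref{lem:fiber} there is an integer $\mu\le CJ^C$ such that every ReLU network with $J(E)\le J$ has a fiber model of size at most $\mu$ and radius at least $1/\mu$. Put $\theta=1/(2\mu)$. There is a constant $C_1=C_1(n,m)\ge1$ such that both $1/\theta$ and the Lipschitz constant of $f_{\mu,\theta}$ are at most $C_1J^{C_1}$.

Choose the largest $J$ with $C_1J^{C_1}\le\min(L,1/\delta)$. If there is none, the claim is trivial for small $c$. Otherwise $f_{\mu,\theta}$ is $L$-Lipschitz and $\delta\le\theta$. By Proposition \ref{prop:obs}, every $(\frac1{20},\delta)$-autoencoder for $f_{\mu,\theta}$ with a ReLU encoder satisfies
\[
J(E)\ge J+1>\big(\min(L,1/\delta)/C_1\big)^{1/C_1}.
\]
This proves (i). \qed

\section{Proofs from Section \ref{sec:between}}

\begin{lemma}[Grid Encoder]\label{lem:grid}
Let $m\ge2n+1$ and $0<\varepsilon\le1$, let $K\ge1$ be an integer, and let $\Pi'\subset\R^m$ be a compact polyhedron of dimension at most $n$, possibly empty. There are a compact polyhedron $\Pi$ disjoint from $\Pi'$ and a ReLU network $E$ with $J(E)\le C(K/\varepsilon)^C$ such that the following holds. For every continuous $f:Q\to\Omega$ there is a continuous piecewise affine $G:Q\to\Pi$ with
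\[
|G-f|\le\varepsilon\quad\text{and}\quad|E\circ G-\mathrm{id}|\le1/K\quad\text{on }Q.
\]
If $f$ is $(\varepsilon K/3)$-Lipschitz, then $G$ can be chosen with $E\circ G=\mathrm{id}$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the standard triangulation of $Q$ with mesh $1/K$, and fix an $(\varepsilon/3)$-net of $\Omega$ with at most $C\varepsilon^{-m}$ points. For each vertex $w$ of $\mathcal T$ and each net point $q$, choose a point $z_{w,q}$ with $|z_{w,q}-q|<\varepsilon/3$. Choose these points in general position. Since $2n+2\le m+1$, the simplices spanned by at most $n+1$ of them form a simplicial complex $\Pi$. The difference set $\Pi'-\Pi$ has dimension at most $2n$, so after an arbitrarily small translation $\Pi$ misses $\Pi'$.

Define $E$ on $\Pi$ by $E(z_{w,q})=w$ and affine interpolation. To extend it, write each simplex of $\Pi$ as an intersection of at most $C$ half-spaces. Cut a cube containing $\Pi$ in its interior by all their bounding hyperplanes, and subdivide barycentrically. Then $\Pi$ is a subcomplex. Assign the value $0$ to the vertices outside $\Pi$, interpolate, and set $E=0$ outside the cube. The number of pieces is polynomial in the number of points $z_{w,q}$.

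Given $f$, take a subdivision $\mathcal T'$ of $\mathcal T$ such that $f$ varies by at most $\varepsilon/3$ on each simplex. For a vertex $v$ of $\mathcal T'$, let $w(v)$ be a vertex of its carrier in $\mathcal T$, and let $q(v)$ be a net point within $\varepsilon/3$ of $f(v)$. Set $G(v)=z_{w(v),q(v)}$ and interpolate. Then $|G-f|\le\varepsilon$. The map $E\circ G$ is the affine interpolation of $v\mapsto w(v)$. It sends each simplex of $\mathcal T$ into itself, so it is within $1/K$ of the identity. If $f$ is $(\varepsilon K/3)$-Lipschitz, we take $\mathcal T'=\mathcal T$, and then $w(v)=v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:between}]
(i) Apply Lemma \ref{lem:grid} with $K=\lceil\min(3L/\varepsilon,1/\delta)\rceil$.

(ii) Let $f_1,f_2,\dots$ be a dense sequence of Lipschitz targets. Put $g_k^0=f_k$ and $\varepsilon_1=\varepsilon/4$. We construct generators $G_1,G_2,\dots$ in stages.

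At stage $j$, apply Lemma \ref{lem:grid} with accuracy $\varepsilon_j$, with $\Pi'_j=G_1(Q)\cup\dots\cup G_{j-1}(Q)$, and with $K\ge j$ so large that $g_j^{j-1}$ is $(\varepsilon_jK/3)$-Lipschitz. We obtain $\Pi_j$, $E_j$ and, for every $k\ge j$, a piecewise affine map $g_k^j:Q\to\Pi_j$ such that
\[
|g_k^j-g_k^{j-1}|\le\varepsilon_j,\qquad|E_j\circ g_k^j-\mathrm{id}|\le1/j,\qquad E_j\circ g_j^j=\mathrm{id}.
\]
Set $G_j=g_j^j$. Choose $0<\varepsilon_{j+1}\le\varepsilon_j/2$ so small that $5\varepsilon_{j+1}<\dist(\Pi_j,\Pi'_j)$ and that $E_j$ varies by at most $1/j$ between points at distance at most $5\varepsilon_{j+1}$. All maps $g_k^j$ stay within $\varepsilon/2$ of $f_k$, and so take values in $\Omega$. Moreover, $|G_k-g_k^j|\le2\varepsilon_{j+1}$ for $k\ge j$.

We claim that $G_k(x)\mapsto x$ is a well-defined, uniformly continuous map on $\bigcup_kG_k(Q)$. Fix $j$, and suppose that $k\le k'$ and $t=|G_k(x)-G_{k'}(x')|\le\varepsilon_{j+1}$.
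\begin{itemize}
\item If $k\ge j$, then $|g_k^j(x)-g_{k'}^j(x')|\le5\varepsilon_{j+1}$. Applying $E_j$ gives $|x-x'|\le3/j$.
\item If $k<j$ and $k<k'$, then $G_k(x)\in\Pi'_{k+1}$, while $G_{k'}(x')$ is within $2\varepsilon_{k+2}$ of $\Pi_{k+1}$. So $t>3\varepsilon_{k+2}>\varepsilon_{j+1}$, and this case does not occur.
\item If $k=k'<j$, then $|x-x'|\le t\max_{i<j}\operatorname{Lip}(E_i)$.
\end{itemize}
Thus $|x-x'|\le3/j$ once $t$ is below a positive bound depending only on $j$. This proves the claim. The map extends continuously to the closure of its domain, and by Tietze's theorem to a map $E$ on $\R^m$. Every target is within $\varepsilon$ of some $G_k$, and Lemma \ref{lem:global} extends $G_k$ to a globally injective network. So $E$ is $\varepsilon$-universal.

(iii) First let $m=2n$. Choose a target $f$ that maps two disjoint subcubes $Q',Q''\subset Q$ affinely onto $[0,1]^n\times\{\frac12\}^n$ and $\{\frac12\}^n\times[0,1]^n$. Suppose that $G$ is continuous and $|G-f|\le\varepsilon$. Each coordinate of $G(x')-G(x'')$ has opposite signs on the corresponding pair of opposite faces of $Q'\times Q''$. By the Poincar\'e--Miranda theorem this difference has a zero, so $G$ is not injective. For $m<2n$, use the first $m$ coordinates of $f$. An injective approximation of them, completed by the remaining coordinates of $f$, would be an injective approximation of $f$.
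\end{proof}

\end{document}
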